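# Alternating Regret Is Governed by Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when every loss function is charged twice, once before the learner sees it and once after. This is the situation of a player in a game with alternating moves. The minimax alternating regret for bounded convex losses in dimension $d$ was recently shown to be $\Theta(d\log(1+T/d))$. For Lipschitz losses, that bound improves on the classical $O(\sqrt T)$ only when $d$ is below roughly $\sqrt T$. How much does alternation help in high dimension?

We answer this for every convex domain $K$. For $T\ge d$, the minimax alternating regret with Lipschitz losses equals the Gaussian width of $K$, up to logarithmic factors. On the unit ball our bound is $O(\min\{\sqrt{d\log T},d\})$. For $\beta$-smooth losses on the ball we also determine the optimal dimension-free rate up to constants. It is $\min\{1+(\beta T)^{1/3},\sqrt T\}$.

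## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner repeatedly picks a point $x_t$ in a convex set and is then shown a convex loss $f_t$. Its regret compares its total loss with that of the best fixed point. For Lipschitz losses on a bounded set the optimal regret is $\Theta(\sqrt T)$ in any dimension. Consequently, two players who run such algorithms simultaneously approach an equilibrium at rate $1/\sqrt T$.

Practical game solvers often let the players move in turns (Tammelin, 2014). Each move of the opponent then stays in force for two consecutive moves of the learner, and the relevant quantity is the *alternating regret*. Bailey et al. (2020) showed that it is bounded for unconstrained gradient descent in bilinear games, and Wibisono et al. (2022) extended this line of work to constrained games. For adversarial linear losses, Cevher et al. (2023) obtained $\tilde O(T^{1/3})$ on the simplex and $O(\log T)$ on the Euclidean ball.

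Hait et al. (2025) took up general convex losses and proved a bound of $\tilde O(d^{2/3}T^{1/3})$. On the ball they also gave two dimension-free bounds: $\tilde O(T^{2/5})$ for smooth self-concordant losses and $\tilde O(T^{1/3})$ for quadratic losses. Tao and Zheng (2026) and Zhang (2026) then showed that the worst case over $d$-dimensional domains and convex losses with values in $[0,1]$ is $\Theta(d\log(1+T/d))$.

These results leave the standard Lipschitz setting open. The best bound we know of there is the smaller of $\sqrt T$ and $d\log(1+T/d)$. It shows no benefit from alternation until $T$ exceeds $d^2$, and it does not distinguish a Euclidean ball from the far smaller $\ell_1$ ball. For smooth losses, we know of no dimension-free $o(\sqrt T)$ bound without further assumptions, and of no polynomial lower bound.

**Formulation.** At step $t$ the learner plays $x_t$ in a compact convex set $K$ and then observes a convex $1$-Lipschitz function $f_t:K\to\mathbb R$. After step $T$ it plays one more point. Its alternating regret is

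$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)+f_t(x_{t+1})\big)-2\min_{u\in K}\sum_{t=1}^Tf_t(u).$$

We write $\mathcal R_T(K)$ for the minimax value of this quantity, and $\mathcal R^\beta_T(K)$ for the minimax value when the losses are also $\beta$-smooth.

**Our results.** Let $w(K)$ be the Gaussian width of $K\subset\mathbb R^d$. We prove that, for universal constants $c,C>0$ and all $T\ge d$,

$$\frac{c\,w(K)}{\ln^2(2d)}\ \le\ \mathcal R_T(K)\ \le\ C\,w(K)\sqrt{\min\{d,\ln(2T)\}}.$$

The upper bound holds for every $T$ (Theorems 3.1 and 4.1). On the unit ball $\mathbb B$ it replaces $d\log T$ by $\sqrt{d\log T}$, against a lower bound of $\Omega(\sqrt d)$. On the $\ell_1$ ball it gives $O(\sqrt{\log d\log T})$, an exponential improvement in the dimension. The factor $\sqrt{\log T}$ cannot be dropped in general (Theorem 4.3).

For smooth losses on the ball, Theorems 4.4 and 5.1 give

$$\sup_d\ \mathcal R_T^\beta(\mathbb B)=\Theta\Big(\min\big\{1+(\beta T)^{1/3},\ \sqrt T\big\}\Big)\qquad\text{for all }\beta\ge0,\ T\ge1.$$

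This lowers the exponent $2/5$ of Hait et al. (2025) to the optimal $1/3$ and removes their self-concordance assumption. The algorithm uses one gradient and $O(d)$ time per step. For $\beta\le1/4$ the lower bound uses only quadratic losses, so the exponent $1/3$ is optimal for quadratics as well.

Our proofs use several known techniques. Smoothing a potential by random perturbation goes back to Kalai and Vempala (2005) and Abernethy et al. (2014). Abernethy et al. (2019) analyzed such smoothing through differential privacy, and Bhaskara et al. (2023) used private noise to cancel the stability term when the learner may probe two actions. Section 5 shifts a base iterate along a hint, by an amount limited by its slack to the boundary, so that the gain acts as curvature. This device is from Bhaskara et al. (2020). Cevher et al. (2023) already exploited the previous loss in this manner for linear losses on the ball. To our knowledge, correcting a potential by a term in the latest loss also underlies the exponential-weights bounds of Tao and Zheng (2026) and Zhang (2026).

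## 2 Preliminaries

All norms are Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. We abbreviate $f_1+\dots+f_t$ as $f_{1:t}$ and set $f_0=0$. The positive and negative parts of a number $\xi$ are $\xi_+$ and $\xi_-$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

The support function of $K$ is $h_K(z)=\max_{u\in K}\langle z,u\rangle$. Its Gaussian width is $w(K)=\mathbb E\,h_K(N)$, where $N$ is a standard Gaussian vector. Both $w(K)$ and $\mathcal R_T(K)$ are invariant under translation and scale linearly with $K$, so we assume $K\subseteq\mathbb B$. If $\mathbb B$ is the smallest ball containing $K$, then $K$ has diameter at least $1$ and $w(K)\ge1/\sqrt{2\pi}$. Additive constants can therefore be absorbed into $w(K)$.

For a loss $f:K\to\mathbb R$, let $f^*(q)=\max_{u\in K}\{\langle q,u\rangle-f(u)\}$. A convex $1$-Lipschitz $f$ extends to a convex $1$-Lipschitz function on $\mathbb R^d$. Hence it has a subgradient $g\in\mathbb B$ at every $x\in K$, and this subgradient satisfies $f(x)+f^*(g)=\langle g,x\rangle$.

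We call an integrable random vector $Z$ *$\delta$-stable* if $\mathbb EZ=0$ and

$$\Pr[Z+q\in A]\le\tfrac54\Pr[Z\in A]+\delta$$

for every Borel set $A$ and every $\|q\|\le2$. This is the usual privacy condition for additive noise (Dwork and Roth, 2014). Integrating over level sets shows that, for measurable $\varphi:\mathbb R^d\to[0,M]$,

$$\mathbb E\varphi(Z+q)\le\tfrac54\,\mathbb E\varphi(Z+q')+M\delta\qquad\text{whenever }\|q-q'\|\le2.\tag{1}$$

Our algorithms are deterministic, and we prove lower bounds against deterministic learners. By Jensen's inequality, a randomized learner does no better in expectation on a fixed loss sequence than the learner that plays its mean. The lower bounds therefore also hold for randomized learners facing an oblivious adversary.

## 3 Alternating Regret with Lipschitz Losses

We begin with arbitrary domains and losses that need not be smooth.

**Theorem 3.1.** *Let $K\subseteq\mathbb B$ be compact and convex, and let $Z$ be $\delta$-stable. On every sequence of convex $1$-Lipschitz losses, Algorithm 1 satisfies*

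$$\mathrm{Reg}_T\le\mathbb E\,h_K(Z)+\tfrac12+34\,\delta T.$$

*For a suitable choice of $Z$, this gives*

$$\mathrm{Reg}_T\le15\,w(K)\sqrt{\min\{d,\ln(34T)\}}+2.$$

Since $w(K)\le\sqrt d$, the bound never exceeds $15d+2$, however large $T$ is. The logarithm in the lower bound $\Omega(d\log(1+T/d))$ for bounded losses thus requires Lipschitz constants that grow with $T$.

**Outline of the algorithm.** Define the potential of the regularized leader and its smoothed version,

$$\Phi_t(z)=\max_{u\in K}\Big\{\langle z,u\rangle-2f_{1:t}(u)-\tfrac12\|u\|^2\Big\},\qquad\Psi_t(p)=\mathbb E\,\Phi_t(Z+p).$$

The function $\Psi_t$ is convex, and a standard analysis pays for its curvature at every step. We work instead with

$$W_t(p)=3\Psi_t(p)-\Psi_t(0)-\Psi_t(2p).\tag{2}$$

Here $p$ stands for the slope of $f_t$ at the next point, which is the part of the next cost that the learner already knows.

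Two facts drive the analysis. First, $W_t$ is nearly *concave*, because the curvature of $\Psi_t$ is almost the same at $p$ and at $2p$ while the last term counts it four times. Second, passing from $W_{t-1}$ to $W_t$ costs almost nothing. For a linear loss with slope $g$, this is the identity $W_t(g)=W_{t-1}(-g)$. For a general loss, the slopes at $x_t$ and $x_{t+1}$ may be far apart. In that case $f_t$ lies well above the average of its two tangent planes, and we show that this excess pays for the mismatch.

> **Algorithm 1** (Lipschitz losses)
>
> **Input:** the law of a $\delta$-stable vector $Z$.
>
> For $t=0,1,\dots,T$, having seen $f_1,\dots,f_t$, play a point $x_{t+1}$ that attains
> $$V_t=\min_{x\in K}\ \max_{p\in\mathbb B}\Big\{f_t(x)-\langle p,x\rangle+W_t(p)-2\delta\|p\|^2\Big\}.$$

The first lemma shows that each step is a convex-concave problem.

**Lemma 3.2.** *The function $p\mapsto W_t(p)-2\delta\|p\|^2$ is concave on $\mathbb B$. Consequently,*

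$$V_t\le\max_{p\in\mathbb B}\{W_t(p)-f_t^*(p)\}.$$

*Proof.* Let $p\pm s\in\mathbb B$, and put

$$\varphi(z)=\Phi_t(z+s)+\Phi_t(z-s)-2\Phi_t(z).$$

As the conjugate of a $1$-strongly convex function, $\Phi_t$ is convex and $1$-smooth. Hence $0\le\varphi\le\|s\|^2$. Expanding the definition gives

$$\Phi_t(z+2s)+\Phi_t(z-2s)-2\Phi_t(z)=\varphi(z+s)+2\varphi(z)+\varphi(z-s).$$

Therefore $W_t(p+s)+W_t(p-s)-2W_t(p)$ equals

$$3\,\mathbb E\varphi(Z+p)-\mathbb E\big[\varphi(Z+2p+s)+2\varphi(Z+2p)+\varphi(Z+2p-s)\big].$$

Each of $2p+s$, $2p$ and $2p-s$ is within distance $1$ of $p$. By (1), the subtracted expectation is at least $\frac{16}5\big(\mathbb E\varphi(Z+p)-\delta\|s\|^2\big)$. The whole expression is thus at most $4\delta\|s\|^2$, which is the corresponding second difference of $2\delta\|p\|^2$. So the function is midpoint concave, and by continuity it is concave.

By the minimax theorem we may exchange the minimum and maximum in $V_t$. The inner minimum of $f_t(x)-\langle p,x\rangle$ is $-f_t^*(p)$, which gives the second claim. ∎

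The next lemma is the heart of the argument. It allows the two slopes $g$ and $p$ to be arbitrary.

**Lemma 3.3.** *For all $t\ge1$ and $p,g\in\mathbb B$,*

$$W_t(p)-f_t^*(p)\le W_{t-1}(-g)+f_t^*(g)+32\delta.$$

*Proof.* Write $f=f_t$, and define

$$F(z)=\Phi_{t-1}(z-g)+f^*(g),\qquad \widetilde F(z)=\Phi_t(z+p)-f^*(p).$$

For $q\in\mathbb B$, let $M_q$ be the linear functional

$$M_q\varphi=\mathbb E\big[3\varphi(Z)-\varphi(Z+q)-\varphi(Z-q)\big].$$

By (2), the claim is that $M_p\widetilde F\le M_gF+32\delta$.

*Step 1: pointwise comparisons.* For every $q$ and every $u\in K$ we have $-f(u)\le f^*(q)-\langle q,u\rangle$. Applying this to the two copies of $f$ in $\Phi_t$ gives

$$\Phi_t(y)\le\Phi_{t-1}(y-q-q')+f^*(q)+f^*(q').$$

Put $v=g-p$ and $b=f^*(g)-f^*(p)$. Taking $y=z+p$ and $(q,q')=(g,p),(g,g),(p,p)$ in turn yields

$$\widetilde F(z)\le\min\big\{F(z),\ F(z-v)+b,\ F(z+v)-b\big\}.$$

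Let $\Delta=F-\widetilde F$ and $D(z)=F(z+v)-F(z)-b$. The three bounds imply

$$\Delta\ge0,\qquad D_+(z)\le\Delta(z+v),\qquad D_-(z)\le\Delta(z).\tag{3}$$

Both $F(z)$ and $\widetilde F(z)$ are maxima over $u\in K$, and their objectives differ by

$$\big[f(u)-\langle g,u\rangle+f^*(g)\big]+\big[f(u)-\langle p,u\rangle+f^*(p)\big].$$

Each bracket is $2$-Lipschitz with minimum $0$ on $K$, so it is at most $4$. Hence $\Delta$, $D_+$ and $D_-$ all take values in $[0,8]$.

*Step 2: the gain from the nonlinearity of $f$.* Let $m=\mathbb E\Delta(Z)$. By (1),

$$\mathbb E\Delta(Z+q)\le\tfrac54m+8\delta\qquad\text{for all }q\in\mathbb B.\tag{4}$$

It follows that

$$M_pF-M_p\widetilde F=M_p\Delta\ge3m-2\big(\tfrac54m+8\delta\big)=\tfrac m2-16\delta.\tag{5}$$

*Step 3: the cost of changing the slope.* We have

$$\begin{aligned}
M_pF-M_gF&=\mathbb E\big[F(Z+g)-F(Z+p)\big]-\mathbb E\big[F(Z-p)-F(Z-g)\big]\\
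&=\mathbb ED(Z+p)-\mathbb ED(Z-g)\\
&=\big[\mathbb ED_+(Z+p)-\mathbb ED_+(Z-g)\big]+\big[\mathbb ED_-(Z-g)-\mathbb ED_-(Z+p)\big].
\end{aligned}$$

Since $\|p+g\|\le2$, inequality (1) bounds the first bracket by $\frac15\mathbb ED_+(Z+p)+\frac{32}5\delta$ and the second by $\frac15\mathbb ED_-(Z-g)+\frac{32}5\delta$. Using (3) and then (4),

$$M_pF-M_gF\le\tfrac15\mathbb E\Delta(Z+g)+\tfrac15\mathbb E\Delta(Z-g)+\tfrac{64}5\delta\le\tfrac m2+16\delta.$$

Subtracting (5) proves the claim. ∎

We also need concrete noise distributions.

**Lemma 3.4.**

1. *For $\sigma\ge10$, the vector $Z=\sigma N$ is $e^{-\sigma^2/200}$-stable, and $\mathbb Eh_K(Z)=\sigma w(K)$.*
2. *A vector $Z$ with density proportional to $e^{-\|z\|/10}$ is $0$-stable, and $\mathbb Eh_K(Z)\le15\sqrt d\,w(K)$.*

*Proof.* Let $\|q\|\le2$, and note that $\ln\frac54>0.22$.

In case 1, the log-ratio of the densities of $Z+q$ and $Z$, evaluated at $Z+q$, is

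$$\frac{\langle Z,q\rangle}{\sigma^2}+\frac{\|q\|^2}{2\sigma^2}.$$

The second term is at most $0.02$. The first is a centered Gaussian with standard deviation at most $2/\sigma$, so it exceeds $0.2$ with probability at most $e^{-\sigma^2/200}$.

In case 2, the density ratio is at most $e^{0.2}$ everywhere. Also $\mathbb E\|Z\|=10d$ and $\mathbb E\|N\|\ge\sqrt{d/2}$. By rotational symmetry,

$$\mathbb Eh_K(Z)=w(K)\,\frac{\mathbb E\|Z\|}{\mathbb E\|N\|}\le15\sqrt d\,w(K).\qquad∎$$

*Proof of Theorem 3.1.* Fix $1\le t\le T$, and let $g\in\mathbb B$ be a subgradient of $f_t$ at $x_t$. The point $x_t$ attains $V_{t-1}$. Choosing $p=-g$ in the inner maximum gives

$$\begin{aligned}
V_{t-1}&\ge f_{t-1}(x_t)+\langle g,x_t\rangle+W_{t-1}(-g)-2\delta\\
&=f_{t-1}(x_t)+f_t(x_t)+f_t^*(g)+W_{t-1}(-g)-2\delta\\
&\ge f_{t-1}(x_t)+f_t(x_t)+V_t-34\delta.
\end{aligned}$$

The last step uses Lemmas 3.3 and 3.2.

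At the final step, the choice $p=0$ and Jensen's inequality give, for every $u\in K$,

$$V_T\ge f_T(x_{T+1})+\Psi_T(0)\ge f_T(x_{T+1})-2f_{1:T}(u)-\tfrac12.$$

Summing these inequalities shows that $\mathrm{Reg}_T\le V_0+\frac12+34\delta T$.

Convexity of $\Psi_0$ gives $W_0(p)\le\Psi_0(p)\le\mathbb Eh_K(Z)+h_K(p)$. Since $f_0^*=h_K$, Lemma 3.2 yields $V_0\le\mathbb Eh_K(Z)$. This proves the first bound. For the second, apply Lemma 3.4(1) with $\sigma^2=200\ln(34T)$ if $\ln(34T)\le d$, and Lemma 3.4(2) otherwise. ∎

**Remark.** A polytope in $\mathbb B$ with $n$ vertices has width at most $\sqrt{2\ln n}$. Its alternating regret is therefore $O(\sqrt{\log n\log T})$ for all Lipschitz convex losses, in any dimension. The nuclear-norm ball of $n\times n$ matrices has width at most $2\sqrt n$. There we obtain $O(\sqrt{n\log T})$, where the dimension-based bound gives $O(n^2\log T)$.

### 3.1 Faster convergence of alternating play

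The standard conversion from alternating regret to equilibria (see Hait et al., 2025) applies to our bound. Consider a game on $K_1\times K_2$, with each $K_i$ a compact convex subset of a unit ball. Suppose each player's loss $\ell_i(x,y)$ is convex and $1$-Lipschitz in that player's own action.

**Corollary 3.5.** *Let the players move in the order $y_0,x_1,y_1,\dots,y_T,x_{T+1}$, each running Algorithm 1. Then the uniform distribution on the pairs $(x_t,y_t)$ and $(x_{t+1},y_t)$, for $1\le t\le T$, is an $\varepsilon$-coarse correlated equilibrium with*

$$\varepsilon=O\!\left(\frac{1+\max_iw(K_i)\sqrt{\ln(2T)}}{T}\right).$$

*Proof.* The first player uses the losses $\ell_1(\cdot,y_t)$. Its total gain from the best fixed deviation over the $2T$ pairs is exactly its alternating regret. The second player uses the losses $\ell_2(x_t,\cdot)$. Its alternating regret covers the same pairs, except that $(x_1,y_0)$ replaces $(x_{T+1},y_T)$. This exchange alters the gain from any deviation by at most $4$. Apply Theorem 3.1 and divide by $2T$. ∎

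## 4 Lower Bounds

We give three constructions. The first shows that Gaussian width is the right parameter on every domain. The second concerns the logarithmic factor, and the third treats smooth losses. When a construction needs fewer than $T$ steps, the remaining losses are zero.

The first two use nonnegative losses that vanish at a common point, so that $\mathrm{Reg}_T\ge\sum_tf_t(x_t)$. Such realizable sequences are also studied in connection with small-loss regret and contextual search; see Sakaue (2026).

### 4.1 Every domain is as hard as its width

**Theorem 4.1.** *There is a universal constant $c>0$ such that every compact convex $K\subset\mathbb R^d$ and every $T\ge d$ satisfy*

$$\mathcal R_T(K)\ge\frac{c\,w(K)}{\ln^2(2d)}.$$

By passing to its affine hull, we may assume that $K$ has nonempty interior. The *volume radius* of a $k$-dimensional convex body is the radius of a $k$-dimensional ball of equal volume. Let $v_k(K)$ be the largest volume radius of an orthogonal projection of $K$ onto a $k$-dimensional subspace. We use three published facts.

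- **(F1)** Every origin-symmetric convex body $L\subset\mathbb R^d$ satisfies $w(L)\le C_0\sum_{k=1}^dk^{-1/2}\ln(1+k)\,v_k(L)$, where $C_0$ is universal (Milman and Pisier, 1987; Pisier, 1989, Chapter 9).
- **(F2)** Every convex body $Q\subset\mathbb R^k$ satisfies $\mathrm{vol}(Q-Q)\le4^k\,\mathrm{vol}(Q)$ (Rogers and Shephard, 1957).
- **(F3)** One-dimensional marginals of the uniform distribution on a convex body are log-concave. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ everywhere (Lovász and Vempala, 2007, Section 5).

**Lemma 4.2.** *For every $k\le\min\{d,T\}$, we have $\mathcal R_T(K)\ge\sqrt k\,v_k(K)/28$.*

*Proof.* Let $Q_0$ be a projection of $K$ with volume radius $v=v_k(K)$, and let $E$ be the subspace containing it. The adversary builds convex bodies $Q_0\supset Q_1\supset\dots\supset Q_k$, each with a quarter of the volume of its predecessor. All of them have volume radius at least $v/4$.

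At step $t\le k$, let $X$ be uniform on $Q_{t-1}$. Among sets of a given volume, a ball minimizes the second moment about its center. Hence

$$\mathbb E\|X-\mathbb EX\|^2\ge\frac k{k+2}\Big(\frac v4\Big)^2.$$

So there is a unit vector $\theta\in E$ for which $\langle\theta,X\rangle$ has standard deviation $s\ge v/(4\sqrt{3k})$. Let $a<b$ be the lower and upper quartiles of $\langle\theta,X\rangle$. By (F3), $b-a\ge s/2$.

The functions $(\langle\theta,x\rangle-a)_+$ and $(b-\langle\theta,x\rangle)_+$ are convex and $1$-Lipschitz, and their sum is at least $b-a$ everywhere. Let $f_t$ be the one that is larger at $x_t$. Let $Q_t$ be the part of $Q_{t-1}$ on which $f_t$ vanishes. Then $Q_t$ has the required volume, and

$$f_t(x_t)\ge\frac s4\ge\frac v{28\sqrt k}.$$

Any point of $K$ that projects into $Q_k$ has zero loss at every step. Summing over the $k$ steps finishes the proof. ∎

*Proof of Theorem 4.1.* We have $w(K-K)=2w(K)$, and (F2) gives $v_k(K-K)\le4v_k(K)$. By (F1) and Lemma 4.2,

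$$w(K)\le2C_0\sum_{k=1}^d\frac{\ln(1+k)}k\,\sqrt k\,v_k(K)\le56\,C_0\,\mathcal R_T(K)\sum_{k=1}^d\frac{\ln(1+k)}k.$$

The last sum is $O(\ln^2(2d))$. ∎

For the ball, every $v_k$ equals $1$. Lemma 4.2 then gives $\mathcal R_T(\mathbb B)\ge\sqrt{\min\{d,T\}}/28$, with no logarithmic loss.

### 4.2 The logarithm is needed on the simplex

**Theorem 4.3.** *Let $K$ be the probability simplex in $\mathbb R^d$, and let $T\ge d\ge2$. Then $\mathcal R_T(K)\ge\frac12\ln\frac{d+1}2$.*

Here $w(K)\le\sqrt{2\ln d}$. Theorem 3.1 is therefore tight up to a constant on the simplex whenever $d\le T\le d^{O(1)}$.

*Proof.* The adversary maintains a set $A$ of coordinates, initially all of them. While $|A|=k\ge2$, it deletes the coordinate in $A$ on which $x_t$ is largest. It then lets $f_t$ be the distance to the face spanned by the remaining $k-1$ coordinates.

If $x_t$ had mass at least $1/2$ on $A$, the deleted coordinate has mass at least $1/(2k)$. Otherwise $x_t$ has mass below $1/2$ on the remaining coordinates, so its distance to the face is at least $1/(2\sqrt{k-1})$. In both cases $f_t(x_t)\ge1/(2k)$.

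The last surviving vertex has zero loss throughout. The regret is thus at least $\sum_{k=2}^d\frac1{2k}\ge\frac12\ln\frac{d+1}2$. ∎

### 4.3 A lower bound for smooth losses

A smooth loss cannot stop the learner from profiting from a large slope that it has already seen. Our adversary therefore reverses the slope at every step and reduces its size slowly. The learner then sees only a small net slope, and a weak quadratic penalty suffices to limit its profit.

**Theorem 4.4.** *For all $d,T\ge1$ and $\beta\ge0$,*

$$\mathcal R_T^\beta(\mathbb B)\ge\tfrac1{12}\min\big\{\sqrt d,\ \sqrt T,\ 1+(\beta T)^{1/3}\big\}.$$

*When $\beta\le1/4$, this holds even if all losses are quadratic.*

*Proof.* Let $\mu$ denote the minimum. A single loss $f_1(x)=\pm\langle e_1,x\rangle$, signed so that $f_1(x_1)\ge0$, forces regret at least $0-1+2=1$. We may thus assume $\mu\ge2$. Set

$$n=\big\lfloor\min\{d,\ T/2,\ (\beta T)^{2/3}\}\big\rfloor,\qquad m=\Big\lfloor\frac T{2n}\Big\rfloor,\qquad r=\frac1{\sqrt n}.$$

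Then $n\ge\max\{1,\mu^2/8\}$ and $m\ge\max\{1,T/(4n)\}$. Define the Huber function

$$H(\xi)=\max_{|\lambda|\le1/2}\Big\{\lambda\xi-\frac{\lambda^2}{2\beta}\Big\}.$$

It is convex, nonnegative, $\frac12$-Lipschitz and $\beta$-smooth, and $H(0)=0$. For $1\le j\le2m$, let

$$c_j=\frac{(-1)^{j-1}}2\Big(1-\frac{\lfloor j/2\rfloor}m\Big).$$

Thus $c_1=\frac12$ and $c_{2m}=0$. The sum $c_{j-1}+c_j$ equals $\frac1{2m}$ for even $j$ and $0$ for odd $j\ge3$.

The adversary plays $n$ blocks of $2m$ steps. In block $i$, it picks a sign $\epsilon_i$ such that $\epsilon_i\langle e_i,x\rangle\ge0$ at the learner's first point $x$ of the block. With $\xi(x)=\epsilon_i\langle e_i,x\rangle+r$, the $j$th loss of the block is

$$x\mapsto c_j\,\xi(x)+H(\xi(x)).$$

This loss is convex, $1$-Lipschitz and $\beta$-smooth. If $\beta\le1/4$, it is quadratic on $\mathbb B$, because $|\xi|\le2$ there. The unit vector $u=-r\sum_i\epsilon_ie_i$ has zero loss at every step.

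Fix a block. Let $\xi_1,\dots,\xi_{2m+1}$ be the values of $\xi$ at the points where its losses are charged, so that $\xi_1\ge r$. The learner pays at least

$$c_1\xi_1+\sum_{j=2}^{2m}\big[(c_{j-1}+c_j)\xi_j+2H(\xi_j)\big].$$

The terms with odd $j$ are nonnegative. For even $j$, taking $\lambda=-1/(4m)$ in the definition of $H$ bounds the term below by $-1/(16\beta m^2)$. Each block therefore costs at least $r/2-1/(16\beta m)$. Since $n^{3/2}\le\beta T$,

$$\mathrm{Reg}_T\ge\frac{\sqrt n}2-\frac{n^2}{4\beta T}\ge\frac{\sqrt n}4\ge\frac\mu{12}.\qquad∎$$

## 5 Dimension-Free Learning with Smooth Losses

We now match the last term in Theorem 4.4. On the ball, an explicit potential can take the place of random smoothing. For $\rho\ge10$, let

$$\Psi(y)=\sqrt{\rho^2+\|y\|^2},\qquad\nabla\Psi(y)=\frac y{\Psi(y)}.$$

The function $\Psi$ is convex and $(1/\rho)$-smooth.

> **Algorithm 2** (smooth losses on the ball)
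>
> **Input:** $\rho\ge10$. Set $y_0=g_0=0$ and play $x_1=0$.
>
> For $t=1,\dots,T$, set $g_t=\nabla f_t(x_t)$ and $y_t=y_{t-1}-2g_t$, and play
> $$x_{t+1}=3\nabla\Psi(y_t+g_t)-2\nabla\Psi(y_t+2g_t).$$

The point played is the base iterate $\nabla\Psi(y_t+g_t)$, shifted against the last gradient. The following lemma shows that the shift fits within the base iterate's slack to the boundary, and that the analogue of (2) is exactly concave.

**Lemma 5.0.** *For any $y\in\mathbb R^d$, the function $W(p)=3\Psi(y+p)-\Psi(y)-\Psi(y+2p)$ is concave on $\mathbb B$. Moreover, $\|\nabla W(p)\|\le1$ for all $p\in\mathbb B$.*

*Proof.* Let $s$ be a unit vector, and let $P$ be the orthogonal projection onto $s^\perp$. Direct computation gives

$$s^\top\nabla^2\Psi(z)\,s=\frac{\Psi(Pz)^2}{\Psi(z)^3}.$$

The gradient of $\ln\Psi$ has norm $\|z\|/\Psi(z)^2\le1/(2\rho)$. So the logarithm of the displayed quantity is $5/(2\rho)$-Lipschitz in $z$. Since $e^{1/4}<4/3$, for $p\in\mathbb B$ we get

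$$\nabla^2W(p)=3\nabla^2\Psi(y+p)-4\nabla^2\Psi(y+2p)\preceq0.$$

For the second claim, fix a unit vector $\theta$, and let $\nu(z)=(\rho,z)/\Psi(z)$, a unit vector in $\mathbb R^{d+1}$. The slack of $\nabla\Psi(z)$ in direction $\theta$ is

$$S(z)=1-\langle\theta,\nabla\Psi(z)\rangle=\tfrac12\|\nu(z)-(0,\theta)\|^2.$$

The derivative of $\nu$ has operator norm at most $1/\Psi(z)$, while $\|\nu(z)-(0,\theta)\|\ge\rho/\Psi(z)$. Hence $\ln S$ is $(2/\rho)$-Lipschitz. Since $e^{1/5}<3/2$,

$$1-\langle\theta,\nabla W(p)\rangle=3S(y+p)-2S(y+2p)\ge0.$$

As $\theta$ was arbitrary, $\|\nabla W(p)\|\le1$. ∎

**Theorem 5.1.** *Let $\rho=10+5(\beta T)^{1/3}$. In every dimension, and on every sequence of convex, $1$-Lipschitz, $\beta$-smooth losses on $\mathbb B$, Algorithm 2 plays points in $\mathbb B$ and satisfies*

$$\mathrm{Reg}_T\le10+7(\beta T)^{1/3}.$$

*Proof.* Let $W_t$ be the function of Lemma 5.0 with $y=y_t$. Then $x_{t+1}=\nabla W_t(g_t)$ for all $0\le t\le T$, so every point played lies in $\mathbb B$.

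Set $g_{T+1}=0$ and $y_{T+1}=y_T$. The relation $y_t=y_{t-1}-2g_t$ gives $W_t(g_t)=W_{t-1}(-g_t)$. By concavity of $W_{t-1}$,

$$W_t(g_t)\le W_{t-1}(g_{t-1})-\langle x_t,\ g_{t-1}+g_t\rangle\qquad(1\le t\le T+1).$$

We have $W_0(0)=\rho$, and $W_{T+1}(0)=\Psi(y_T)\ge-2\langle g_{1:T},u\rangle$ for every $u\in\mathbb B$. Summing over $t$ yields

$$\sum_{t=1}^T\langle g_t,\ x_t+x_{t+1}-2u\rangle\le\rho.$$

By convexity and smoothness of $f_t$,

$$f_t(x_t)+f_t(x_{t+1})-2f_t(u)\le\langle g_t,\ x_t+x_{t+1}-2u\rangle+\frac\beta2\|x_{t+1}-x_t\|^2.$$

Each of $y_t+g_t$ and $y_t+2g_t$ moves by at most $2$ per step, so $\|x_{t+1}-x_t\|\le10/\rho$. Therefore

$$\mathrm{Reg}_T\le\rho+\frac{50\beta T}{\rho^2}\le10+7(\beta T)^{1/3}.\qquad∎$$

For large $\beta$, we use projected gradient descent started at the origin with step size $\eta$. Its ordinary regret is at most $1/(2\eta)+\eta T/2$, and it moves by at most $\eta$ per step. Its alternating regret is thus at most $1/\eta+2\eta T$, which equals $3\sqrt T$ for $\eta=1/\sqrt T$. Combining this with Theorems 3.1, 4.4 and 5.1, we obtain, for all $d$, $T$ and $\beta$,

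$$\tfrac1{12}\min\big\{\sqrt d,\sqrt T,1+(\beta T)^{1/3}\big\}\le\mathcal R_T^\beta(\mathbb B)\le C\min\big\{\sqrt{d\ln(2T)},\ d,\ \sqrt T,\ 1+(\beta T)^{1/3}\big\}.$$

Taking the supremum over $d$ gives the dimension-free rate stated in the introduction.

Theorem 5.1 does not extend to arbitrary subsets of the ball. Take the cube $[-r,r]^T$ with $r=1/\sqrt T$, and let $f_t(x)=\pm\langle e_t,x\rangle$, signed so that $f_t(x_t)\ge0$. For each loss, the learner pays at least $-r$ while the best vertex pays $-2r$. The regret is at least $\sqrt T$, even though the losses are linear.

## 6 Conclusions

For Lipschitz convex losses and $T\ge d$, the minimax alternating regret on any convex domain is its Gaussian width, up to logarithmic factors. For smooth losses on the ball, the optimal dimension-free rate is $\min\{1+(\beta T)^{1/3},\sqrt T\}$, up to constants. Some logarithmic gaps remain. In particular, we do not know whether the factor $\sqrt{\log T}$, which is necessary on the simplex, can be removed on the ball. We have also not analyzed the running time of Algorithm 1, which solves a convex-concave problem involving an expectation at each step.

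## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.
- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- J. P. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.
- A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. *ICML*, 2020.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- V. Cevher, A. Cutkosky, A. Kavis, G. Piliouras, S. Skoulakis, and L. Viano. Alternation makes the adversary weaker in two-player games. *NeurIPS*, 2023.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.
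- S. Hait, P. Li, H. Luo, and M. Zhang. Alternating regret for online convex optimization. *COLT*, 2025.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. *Annals of Probability*, 1987.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.
- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.
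- Y. Tao and W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.
- A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.
- M. Zhang. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
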